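\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KK}{\hat{\mathcal K}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{The Exact Stabilization Limit of Neural Operator Gains for Adaptive Control of $2\times2$ Hyperbolic PDEs with Bounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive backstepping for freeway traffic and other linear $2\times2$ hyperbolic systems can be accelerated by a neural operator (NO) that maps parameter estimates to the gains of an integral feedback. Projection keeps the estimates within amplitude bounds, whereas approximation theorems need a compact set. This paper determines what one fixed NO can achieve on the whole set of plants defined by such bounds. The NO may be any finite composition of continuous pointwise and integral layers, which includes DeepONets, Fourier neural operators and attention networks of any size. We prove that the infimum of the worst-case closed-loop growth rate equals the growth rate of a single \emph{uncontrolled} plant. Its coefficients are constant and sit at their bounds, except that the two cross-couplings are multiplied by $2/\pi$. This gives an explicit critical length of the domain, at most $\pi/2$ times the critical length without control. Beyond it, every such NO leaves some smooth admissible plant unstable, also in the adaptive loop with a passive identifier. Below it, one DeepONet that reads finitely many moments of the estimates gives global adaptive stability, with no smoothness assumption on the estimates. For the projection set of the linearized Aw--Rascle--Zhang traffic model, the critical length is $\frac\pi2v^*\tau_{\min}$, where $v^*$ is the equilibrium speed and $\tau_{\min}$ the least relaxation time.
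\end{abstract}

\section{Introduction}

Congested freeway traffic carries waves in both directions. Near an equilibrium, the Aw--Rascle--Zhang (ARZ) model reduces to two counter-convecting transport equations whose coupling depends on a poorly known driver relaxation time \cite{YK}. Lv, Wang, Zhang and Yu \cite{Lv} proposed an adaptive controller for this model and for general $2\times2$ systems with unknown spatially varying coefficients. A passive identifier estimates the coefficients, a projection keeps them within known bounds, and a neural operator (NO), trained once, turns the estimates into feedback gains. In this paper we find exactly those bounds for which one NO can serve all the plants and estimates that this design admits.

\subsection{PDE backstepping with neural operator gains}

Exact backstepping stabilizes a linear $2\times2$ system in finite time on a domain of any length \cite{VKC}, and its adaptive versions are developed in \cite{AA}. Learned gains were introduced in \cite{BSK} and extended to $2\times2$ systems in \cite{WDK,VK}, to adaptive control in \cite{LBSK,Lv,ZXXL}, and to event-triggered scheduling in \cite{ZEAY}. The guarantees rest on universal approximation over a compact set of coefficients, typically one with a fixed Lipschitz bound.

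Pointwise projection does not enforce such a bound. Lamarque, Bhan, Shi and Krstic \cite{LBSK} point this out and assume that the estimate remains Lipschitz. The recent result \cite[Theorem 2]{K26} likewise assumes that it remains in the Lipschitz class on which the NO is accurate. In \cite{Lv}, the network is supplied for a compact set (Theorem 3 there), while stability is phrased for all bounds and all Lipschitz initial estimates within them (Theorem 4 there). These works leave open when the restriction to a compact set can be removed, and whether another architecture would help.

\subsection{Known limits of operator learning and boundary feedback}

Lower bounds in operator learning usually concern accuracy. A DeepONet \cite{Lu} is limited by its finite trunk, and Fourier neural operators (FNOs) can escape this limit through their pointwise layers \cite{LMHM}. Pointwise layers combined with a single average are already universal on compact sets \cite{LLS}. Accuracy bounds do not settle our question, because an inaccurate gain may still stabilize. In control, critical lengths are known for proportional boundary feedback \cite[Section 5.6]{BCbook}, \cite{HWZ}, but full-state backstepping removes them.

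We borrow three ideas. The destabilizing resonance is that of a distributed feedback laser, in which a periodic grating couples two waves through its first Fourier coefficient \cite{KS}. The critical length comes from a Riccati equation of the type used by Bastin and Coron \cite{BC}. The stabilizing gain uses prediction along a characteristic, as in Strecker and Aamo \cite{SA}. Our new observation is that the resonant wave does not share the period of the coefficients, while every layer of an NO nearly preserves that period. The matching construction moves a virtual boundary across the domain as the frequency increases.

\medskip\noindent\textbf{\emph{Contributions:}} For the bounds of Assumption \ref{as}, the NOs of Definition \ref{def:NO} and integral feedback, we prove the following.
\begin{itemize}
\item We compute the infimum, over all NOs, of the worst-case growth rate (Theorem \ref{th:rate}). One explicit sequence of smooth plants defeats all these architectures at once (Theorem \ref{th:mode}).
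\item We show that an NO can give the adaptive loop of \cite{Lv} a global stability estimate, uniform over the admissible plants, if and only if the domain is shorter than an explicit length $L_*$ (Theorem \ref{th:adapt}). The positive part uses moment sensors and needs no compactness hypothesis.
\item Beyond $L_*$, we show that no fixed continuous initial estimate avoids the obstruction: small states are amplified by arbitrarily large factors as the plant ranges over the admissible set (Theorem \ref{th:cold}).
\end{itemize}

\noindent\textbf{\emph{Organization of paper:}} Section \ref{s2} recalls the adaptive design. Section \ref{s3} defines the NOs and studies the modes of the plant. Section \ref{s4} proves the main results, Section \ref{s5} evaluates them on the examples of \cite{Lv}, and Section \ref{s6} concludes.

\paragraph{Notation.} The norms of $L^2(0,1)$, $L^1(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The pairing $\langle k,v\rangle=\int_0^1k^Tv\,dx$ is bilinear. For a time interval $I$,
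\[
\|v\|_I=\sup_{t\in I}\|v(\cdot,t)\|+\sup_{x\in[0,1]}\|v(x,\cdot)\|_{L^2(I)} .
\]
The letter $M$ denotes constants that may change from line to line and never depend on the particular plant.

\section{Adaptive Control Design}\label{s2}

\subsection{Coupled $2\times2$ hyperbolic PDEs}

The state $w=(u,m)^T$ satisfies, for $x\in[0,1]$,
\begin{equation}\label{plant}
w_t+\Lambda w_x=C(x)w,\qquad u(0,t)=rm(0,t),\qquad m(1,t)=U(t),
\end{equation}
where $\Lambda=\operatorname{diag}(\lambda,-\mu)$ with known $\lambda,\mu>0$, and $C=\left(\begin{smallmatrix}c_1&c_2\\c_3&c_4\end{smallmatrix}\right)$. We write $c=(c_1,\dots,c_4)$, $\theta=(c,r)$ and
\[
T=\frac1\lambda+\frac1\mu,\qquad \nu=\frac{\lambda}{\lambda+\mu}\in(0,1).
\]

\begin{assump}\label{as}
Bounds $\bar c_1,\bar c_2,\bar c_4\ge0$ and $\bar c_3,\bar r>0$ are given. The plant and the initial estimate belong to the set $\Theta$ of all $\theta$ with Borel coefficients such that $|c_i(x)|\le\bar c_i$ for all $x,i$, and $|r|\le\bar r$.
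\end{assump}

All our counterexamples are smooth, so nothing changes if the plants are required to be continuous, as in \cite{Lv}. Transport equations are understood along almost every characteristic.

\begin{lemm}[Transport estimates]\label{lem:lin}
(a) Let $C(x,t)$, $r(t)$ and $k(x,t)$ be measurable, with $|C|$, $|r|$ and $\|k(\cdot,t)\|$ bounded. On $I=[t_0,t_1]$ the system
\begin{equation}\label{lin}
v_t+\Lambda v_x=Cv+f,\qquad v_1(0,t)=rv_2(0,t)+d,\qquad v_2(1,t)=\langle k,v\rangle+b
\end{equation}
has a unique solution for given $v(t_0)$, and
\[
\|v\|_I\le M\Big(\|v(t_0)\|+\int_0^1\|f(x,\cdot)\|_{L^2(I)}dx+\|d\|_{L^2(I)}+\|b\|_{L^2(I)}\Big).
\]
Here $M$ depends only on $\lambda,\mu$, the three bounds and a bound on $|I|$.

(b) For every solution of \eqref{plant} with $\theta\in\Theta$ and any input,
\begin{align}
\int_0^1\big|u\big(x,t+\tfrac{1-x}\mu\big)\big|^2dx&\le M\|w(t)\|^2,\label{cone}\\
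\sup_x\big|m\big(x,t+\tfrac{1-x}\mu\big)\big|&\le M\big(|U(t)|+\|w(t)\|\big)\quad\text{for a.e. }t.\label{point}
\end{align}
\end{lemm}
\begin{proof}See Appendix \ref{appA}.\end{proof}

For fixed $\theta$ and $k\in L^2(0,1)^2$, the feedback $U=\langle k,w\rangle$ thus defines a strongly continuous semigroup. Its generator is $A(\theta,k)v=-\Lambda v'+Cv$, acting on the $H^1$ functions that satisfy the two boundary conditions. Its growth rate is
\[
\Gamma(\theta,k)=\lim_{t\to\infty}t^{-1}\ln\|\ee^{tA(\theta,k)}\|.
\]

\subsection{Passive identifier and control law}

Let $\hat w=(\hat u,\hat m)^T$, $e=(e_1,e_2)^T=w-\hat w$ and $\tilde\theta=\theta-\hat\theta$. The identifier of \cite{Lv} is\footnote{The boundary condition is printed in \cite{Lv} with $\hat r\,u(0,t)$ in place of $\hat r\,m(0,t)$. We use the form that yields the error system analyzed there.}
\begin{equation}\label{ident}
\hat w_t+\Lambda\hat w_x=\hat Cw+\rho\|w\|^2e,\quad
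\hat u(0,t)=\frac{\hat rm(0,t)+u(0,t)m^2(0,t)}{1+m^2(0,t)},\quad \hat m(1,t)=U(t).
\end{equation}
The error therefore satisfies
\begin{equation}\label{err}
e_t+\Lambda e_x=\tilde Cw-\rho\|w\|^2e,\qquad e_1(0,t)=\frac{\tilde rm(0,t)}{1+m^2(0,t)},\qquad e_2(1,t)=0.
\end{equation}
The update laws are
\begin{equation}\label{upd}
\begin{gathered}
\partial_t\hat c_i=\Proj_{\bar c_i}(\gamma_ia_i,\hat c_i),\qquad
\dot{\hat r}=\Proj_{\bar r}\big(\gamma_5e_1(0,t)m(0,t),\hat r\big),\\
(a_1,a_2,a_3,a_4)=(\ee^{-\gamma x}e_1u,\ \ee^{-\gamma x}e_1m,\ \ee^{\gamma x}e_2u,\ \ee^{\gamma x}e_2m),
\end{gathered}
\end{equation}
with design gains $\rho,\gamma,\gamma_1,\dots,\gamma_5>0$. Here $\Proj_{\bar y}(a,y)$ is $0$ if $|y|\ge\bar y$ and $ay\ge0$, and is $a$ otherwise. The projection keeps $\hat\theta(t)$ in $\Theta$. For $y,y'\in[-\bar y,\bar y]$, checking the endpoints gives
\begin{equation}\label{proj}
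(y-y')\Proj_{\bar y}(a,y)\le(y-y')a,\qquad
\sgn(y-y')\big[\Proj_{\bar y}(a,y)-\Proj_{\bar y}(a',y')\big]\le|a-a'|.
\end{equation}
The control law is
\begin{equation}\label{ctrl}
U(t)=\langle\KK(\hat\theta(t)),\hat w(t)\rangle,
\end{equation}
where $\KK$ maps $\Theta$ to pairs of gain functions bounded by a constant $\bar k$. A \emph{solution} of the adaptive loop \eqref{plant}, \eqref{ident}, \eqref{upd}, \eqref{ctrl} has finite $\|w\|_I$ and $\|\hat w\|_I$ on bounded intervals $I\subset[0,\infty)$. Its estimates are locally absolutely continuous in $t$ and satisfy \eqref{upd} for each $x$ and almost every $t$. As in \cite{Lv}, stability is measured by
\[
S(t)=\|w\|^2+\|\hat w\|^2+\sum_{i=1}^4\|\tilde c_i\|^2+\tilde r^2 .
\]
We also write $|\theta|_1=\sum_i\|c_i\|_1+|r|$.

\begin{lemm}[Identifier bounds]\label{lem:id}
(a) Let
\[
G(t)=\|e\|^2(1+\|w\|^2)+e_2^2(0,t)+\frac{\tilde r^2m^2(0,t)}{1+m^2(0,t)} .
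\]
Every solution satisfies
\[
\|e(t)\|^2+\sum_i\|\tilde c_i(t)\|^2+\tilde r^2(t)+\int_0^tG\,dt'\le MS(0),\qquad |\partial_t\hat\theta|_1^2\le MG .
\]
(b) If $|w(x,0)|,|\hat w(x,0)|\le B$, then on each interval $[0,t_1]$ the quantities $|w|$, $|\hat w|$, $|U|$, $|\partial_t\hat c_i|$ and $|\dot{\hat r}|$ are bounded, uniformly in the plant, the initial estimate and such initial states.
\end{lemm}
\begin{proof}Part (a) is essentially \cite[Lemma 1]{Lv}. Both parts are proved in Appendix \ref{appB}.\end{proof}

\section{Neural Operators and the Modes of the Plant}\label{s3}

\subsection{The class of neural operators}

\begin{defn}\label{def:NO}
Let $\mathcal T=\{(x,\xi):0\le\xi\le x\le1\}$ and $v_0(x,\xi)=(x,\xi,c(x),c(\xi),r)$. A \emph{neural operator} is a map $\KK(\theta)(\xi)=v_n(1,\xi)\in\mathbb R^2$, where
\[
v_{j+1}(y)=F_j\Big(v_j(y),\int_{\mathcal T}K_j\big(v_j(y),v_j(y')\big)\,d\mathfrak m_j(y')\Big),\qquad y\in\mathcal T,\quad 0\le j<n.
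\]
The $F_j$ and $K_j$ are continuous maps between Euclidean spaces, and the $\mathfrak m_j$ are finite Borel measures.
\end{defn}

The position and earlier layers can be carried along as channels. Dirac measures give point sensors, so the DeepONet of \cite{Lv} is included. So are nonlinear decoders, FNOs with finitely many modes, integral layers with continuous kernels and softmax attention \cite{Kov}. Networks on $[0,1]$ correspond to measures on the edge $x=1$. Nothing is assumed about size or training.

A \emph{moment DeepONet} is the special case
\[
\KK(\theta)(\xi)=\sum_{l=1}^{n_1}\beta_l(\mathbf m(\theta))\,g_l(\xi),\qquad
\mathbf m(\theta)=\Big(r,\ \Big(\int_0^1c_i(x)x^jdx\Big)_{i\le4,\ j\le n_2}\Big),
\]
with ReLU networks $\beta_l$ and $g_l$. It is Lipschitz from $(\Theta,|\cdot|_1)$ to $L^2$.

\begin{lemm}[Structure of an NO]\label{lem:NO}
For every NO there are a constant $\bar k$ and a bounded nondecreasing function $\alpha$, with $\alpha(0+)=0$, such that for all $\theta,\theta'\in\Theta$ we have $|\KK(\theta)|\le\bar k$ and
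\begin{align}
|\KK(\theta)(\xi)-\KK(\theta)(\xi')|&\le\alpha\big(|\xi-\xi'|+|c(\xi)-c(\xi')|\big),\label{local}\\
|\KK(\theta)(\xi)-\KK(\theta')(\xi)|&\le\alpha\big(\sup|c-c'|+|r-r'|\big).\label{cont}
\end{align}
\end{lemm}
\begin{proof}
By induction, $v_j$ and the integrals take values in compact sets independent of $\theta$. On these sets $F_j$ and $K_j$ are uniformly continuous. Hence $|v_{j+1}(y_1)-v_{j+1}(y_2)|$ is at most a modulus, independent of $\theta$, of $|v_j(y_1)-v_j(y_2)|$. The same is true of the uniform distance between the layers produced by two inputs. Compose these moduli.
\end{proof}

If the $F_j$ and $K_j$ are locally Lipschitz, then $\alpha(h)\le Mh$, and the adaptive loop has a solution for all bounded initial states (Appendix \ref{appB}). Our estimates apply to every solution.

\subsection{Properties of the modes}

For $s\in\mathbb C$, let $\Phi(x;s,\theta)=(\phi,\psi)^T$ solve
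\begin{equation}\label{ode}
\lambda\phi'=(c_1-s)\phi+c_2\psi,\qquad-\mu\psi'=c_3\phi+(c_4-s)\psi,\qquad\Phi(0)=(r,1)^T .
\end{equation}
We use this definition also for complex coefficients. The function $\ee^{st}\Phi$ solves \eqref{plant} with $U=\ee^{st}\psi(1)$. The eigenvalues of $A(\theta,k)$ are the zeros of the entire function
\[
\Delta(s;\theta,k)=\psi(1)-\langle k,\Phi\rangle .
\]

\begin{lemm}[Averaging]\label{lem:av}
Write $s=z+\ii\omega$ with $z\in\mathbb C$ and $\omega\in\mathbb R$, and set
\[
\phi=\ee^{-\ii\omega x/\lambda}P,\qquad\psi=\ee^{\ii\omega x/\mu}Q.
\]
(a) For $z$ in a bounded set, $P$ and $Q$ are bounded and Lipschitz in $x$, uniformly in $\omega$ and $\theta\in\Theta$.

(b) Suppose that along a sequence $z\to z_0$, $r\to r_0$, and
\begin{equation}\label{demod}
(c_1,\ c_2\ee^{\ii\omega Tx},\ c_3\ee^{-\ii\omega Tx},\ c_4)
\end{equation}
converges weak-$*$ in $L^\infty$ to $b=(b_1,\dots,b_4)$. Then $(P,Q)^T\to\Phi(\cdot\,;z_0,(b,r_0))$ uniformly.
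\end{lemm}
\begin{proof}
The pair $(P,Q)$ solves \eqref{ode} with $s$ replaced by $z$ and $c$ by \eqref{demod}. Gronwall's inequality gives (a). By the Arzel\`a--Ascoli theorem, every subsequence has a uniformly convergent subsequence. Its limit satisfies the integral form of the limiting equation, whose solution is unique.
\end{proof}

For $\kappa\in(0,1]$, define the constant plant $\theta^\kappa=(\bar c_1,\kappa\bar c_2,\kappa\bar c_3,\bar c_4,\bar r)$. For this plant and real $s=\sigma$, the ratio $H=\phi/\psi$ solves
\begin{equation}\label{ric}
H'=q_{\kappa,\sigma}(H):=\frac{\kappa\bar c_2}\lambda+\Big(\frac{\bar c_1}\lambda+\frac{\bar c_4}\mu-T\sigma\Big)H+\frac{\kappa\bar c_3}\mu H^2,\qquad H(0)=\bar r .
\end{equation}
The solution is positive. Since $\Phi$ never vanishes, its blow-up point $\ell(\kappa,\sigma)$ is the first positive zero of $\psi$. We have $\ell=\int_{\bar r}^\infty dH/q_{\kappa,\sigma}(H)$ if $q_{\kappa,\sigma}>0$ on $[\bar r,\infty)$, and $\ell=\infty$ otherwise.

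The set where $\ell$ is finite is open. On it, $\ell$ is continuous and increases strictly with $\sigma$, from $0$ to $\infty$. Thus there is a unique $\sigma(\kappa)$ with $\ell(\kappa,\sigma(\kappa))=1$. It is continuous in $\kappa$, and it is the largest real eigenvalue of $A(\theta^\kappa,0)$. The two constants of this paper are
\begin{equation}\label{crit}
\sigma_*=\sigma(2/\pi),\qquad
L_*=\ell(2/\pi,0)=\int_{\bar r}^\infty\frac{dH}{\dfrac{2\bar c_2}{\pi\lambda}+\Big(\dfrac{\bar c_1}\lambda+\dfrac{\bar c_4}\mu\Big)H+\dfrac{2\bar c_3}{\pi\mu}H^2}.
\end{equation}
Note that $\sigma_*$ has the sign of $1-L_*$.

For a general plant, put $E(x)=\exp\big(\frac1\mu\int_0^x(c_4-s)\,dy\big)$ and $R=E\psi$. Then $R(0)=1$ and
\begin{equation}\label{R}
R'=-\frac{c_3}\mu E\phi,\qquad(E\phi)'=\Big(\frac{c_1}\lambda+\frac{c_4}\mu-Ts\Big)E\phi+\frac{c_2}\lambda R .
\end{equation}

\begin{lemm}[High frequencies]\label{lem:high}
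Let $\sigma>\sigma_*$. There are $M_1>0$ and $\delta\in(0,1)$ with the following properties, for all $\theta\in\Theta$.

(a) $|R'|\le M_1$ whenever $\re s\ge\sigma$.

(b) For each $\sigma^+>\sigma$ there is $\Omega_0$, independent of $\theta$, such that $|R|\ge\delta$ on $[0,1]$ whenever $\sigma\le\re s\le\sigma^+$ and $|\im s|\ge\Omega_0$.
\end{lemm}
\begin{proof}
The real part of the diagonal coefficient in \eqref{R} is bounded above on $\re s\ge\sigma$. Gronwall's inequality for $|R|+|E\phi|$ gives (a).

Let $H$ solve \eqref{ric} with $\kappa=2/\pi$. It is finite on $[0,1]$ because $\sigma>\sigma_*$. Set
\[
2\delta=\exp\Big(-\frac{2\bar c_3}{\pi\mu}\int_0^1H\,dx\Big).
\]
If (b) fails, there are $\theta_n\in\Theta$ and $s_n=z_n+\ii\omega_n$, with $z_n\in[\sigma,\sigma^+]$ and $|\omega_n|\to\infty$, such that $\min|R_n|<\delta$. Pass to a subsequence as in Lemma \ref{lem:av}(b). For each interval $J$ and angle $\vartheta$,
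\[
\re\Big(\ee^{-\ii\vartheta}\int_Jb_2\,dx\Big)\le\bar c_2\lim_n\int_J|\cos(\omega_nTx-\vartheta)|\,dx=\frac2\pi\bar c_2|J| .
\]
Hence $|b_2|\le\frac2\pi\bar c_2$ almost everywhere, and likewise $|b_3|\le\frac2\pi\bar c_3$.

Consider the limiting solution up to the first zero of its component $\psi$. The ratio $\eta=\phi/\psi$ satisfies $|\eta(0)|\le\bar r$ and $|\eta|'\le q_{2/\pi,\sigma}(|\eta|)$, so $|\eta|\le H$. Since $R'=-b_3\eta R/\mu$, we get $|R|\ge2\delta$. In particular $\psi$ has no zero in $[0,1]$. But $|R_n|\to|R|$ uniformly, a contradiction.
\end{proof}

\begin{lemm}[Gains for a subinterval]\label{lem:pred}
For $\theta\in\Theta$ and $0\le y<y'\le1$, there is a real $k\in L^2(0,1)^2$ with $\|k\|\le M$ such that
\[
E(1)\langle k,\Phi\rangle=R(y')-R(y)\qquad\text{for all }s\in\mathbb C.
\]
\end{lemm}
\begin{proof}
For a solution of \eqref{plant}, consider
\[
-\frac1\mu\int_y^{y'}c_3(x)\exp\Big(-\frac1\mu\int_x^1c_4\Big)\,u\Big(x,\frac{1-x}\mu\Big)dx .
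\]
By linearity and \eqref{cone}, this number does not depend on the input and is at most $M\|w(0)\|$ in modulus. It therefore equals $\langle k,w(0)\rangle$ for a real $k$ with $\|k\|\le M$. For the solution $\ee^{st}\Phi$ it equals $-\frac1{\mu E(1)}\int_y^{y'}c_3E\phi\,dx$. Now use \eqref{R}.
\end{proof}

\section{The Limit of Stabilization under Neural Operator Gain Feedback}\label{s4}

\subsection{A mode that no neural operator moves}

Fix an even real trigonometric polynomial $p$ with
\[
|p|\le1,\qquad\kappa:=\frac1{2\pi}\int_0^{2\pi}p(y)\cos y\,dy>0 .
\]
The choice $p=\cos$ gives $\kappa=1/2$. The Fej\'er means of $\sgn\cos y$ give values of $\kappa$ that tend to $2/\pi$. Define the smooth plants
\begin{equation}\label{grating}
\theta_N=\big(\bar c_1,\ \bar c_2\,p(Nx),\ \bar c_3\,p(Nx),\ \bar c_4,\ \bar r\big)\in\Theta .
\end{equation}

\begin{theorem}[Resonant eigenvalue]\label{th:mode}
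For every NO $\KK$, including $\KK=0$, and all sufficiently large $N$, the operator $A(\theta_N,\KK(\theta_N))$ has an eigenvalue $s_N$, with
\[
s_N=\sigma(\kappa)+\ii N/T+o(1)\qquad\text{as }N\to\infty .
\]
\end{theorem}
\begin{proof}
Put $\omega=N/T$, $h=2\pi/N$, $k=\KK(\theta_N)$ and $s=z+\ii\omega$. All limits below are locally uniform in $z$.

\emph{A. The plant.} Both $p(Nx)\ee^{\ii Nx}$ and $p(Nx)\ee^{-\ii Nx}$ converge weak-$*$ to $\kappa$. Lemma \ref{lem:av}(b) gives
\[
\ee^{-\ii\omega/\mu}\psi(1;s,\theta_N)\to\psi(1;z,\theta^\kappa).
\]

\emph{B. The feedback.} We have $\omega/\mu=\nu N$ and $\omega/\lambda=(1-\nu)N$. By Lemma \ref{lem:av}(a), both components of the mode turn by the same angle over one period of the coefficients:
\[
\Phi(x+h)=\ee^{2\pi\ii\nu}\Phi(x)+O(h).
\]
On the other hand, $c(x+h)=c(x)$, so \eqref{local} gives $|k(x+h)-k(x)|\le\alpha(h)$. Therefore
\[
\langle k,\Phi\rangle=\int_0^{1-h}k(x+h)^T\Phi(x+h)\,dx+O(h)=\ee^{2\pi\ii\nu}\langle k,\Phi\rangle+O\big(h+\alpha(h)\big).
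\]
Since $0<\nu<1$, it follows that $\langle k,\Phi\rangle\to0$.

\emph{C. The eigenvalue.} By A and B, $\ee^{-\ii\omega/\mu}\Delta(z+\ii\omega;\theta_N,k)\to\psi(1;z,\theta^\kappa)$. The limit is entire, vanishes at $\sigma(\kappa)$, and is nonzero for larger real $z$. Hurwitz's theorem completes the proof.
\end{proof}

Part B uses the two opposite transport directions, which split the wavenumber $N$ into $\nu N$ and $(1-\nu)N$. In the scalar benchmark of \cite{BSK,LBSK}, the resonant wave has the same period as the coefficient, and this argument does not apply.

\subsection{The optimal growth rate}

\begin{theorem}[Exact limit of NO gains]\label{th:rate}
Under Assumption \ref{as},
\[
\inf_{\KK}\ \sup_{\theta\in\Theta}\ \Gamma\big(\theta,\KK(\theta)\big)=\sigma_*,
\]
where the infimum is over the NOs of Definition \ref{def:NO}. For every $\sigma>\sigma_*$, there are a moment DeepONet and a constant $M$ such that
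\begin{equation}\label{unif}
\|\ee^{tA(\theta,\KK(\theta))}\|\le M\ee^{\sigma t}\qquad\text{for all }\theta\in\Theta,\ t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{th:mode} with $\kappa\to2/\pi$ gives the lower bound. Fix $\sigma>\sigma_*$. It remains to prove \eqref{unif}.

\emph{A. Choice of constants.} Take $M_1$ and $\delta$ from Lemma \ref{lem:high}, and an integer $J\ge2M_1/\delta$. Let $y_j=j/J$, and let $k_j$ be the gain of Lemma \ref{lem:pred} for $\theta$ and $[y_j,y_{j+1}]$.

Choose a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Write $\chi(\omega)=\int\varphi(t)\ee^{-\ii\omega t}dt$, with $\varphi$ a real even Schwartz function. Extending functions on $[0,1]$ by zero, define
\[
(\mathcal F_\Omega v)(x)=\int_{\mathbb R}\varphi(t)\begin{pmatrix}v_1(x-\lambda t/\Omega)\\v_2(x-\mu t/\Omega)\end{pmatrix}dt,\qquad
g_\theta=\sum_{j=0}^{J-1}\mathcal F_{2^j\Omega}\,k_j .
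\]
The operator $\mathcal F_\Omega$ is symmetric for $\langle\cdot,\cdot\rangle$, and its norm is at most $\int|\varphi|$. Thus $g_\theta$ is smooth and $\|g_\theta\|\le M_2$, with $M_2$ independent of $\theta$ and $\Omega$. By Lemma \ref{lem:lin}(a), we can fix $\sigma^+>\sigma$ such that
\begin{equation}\label{apriori}
\|\ee^{tA(\theta,k)}\|\le M\ee^{(\sigma^+-1)t}\qquad\text{whenever }\theta\in\Theta,\ \|k\|\le M_2+1 .
\end{equation}
Let $\Sigma$ be the strip $\sigma\le\re s\le\sigma^+$, and write $\omega=\im s$. The number $\Omega\ge\Omega_0$ is chosen next.

\emph{B. A smooth gain for each plant.} Define
\[
B(s,\theta)=\sum_{j=0}^{J-1}\chi\Big(\frac\omega{2^j\Omega}\Big)\big(R(y_{j+1})-R(y_j)\big).
\]
The difference $R(1)-B$ equals $R(0)=1$ for $|\omega|\le\Omega$, and $R(1)$ for $|\omega|\ge2^J\Omega$. For $2^j\Omega\le|\omega|\le2^{j+1}\Omega$ with $0\le j<J$, it is a convex combination of $R(y_j)$ and $R(y_{j+1})$. These two numbers differ by at most $M_1/J\le\delta/2$. Lemma \ref{lem:high}(b) gives
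\begin{equation}\label{target}
|R(1)-B|\ge\delta/2\qquad\text{on }\Sigma\times\Theta .
\end{equation}

Apply Lemma \ref{lem:av}(a) with $z=\re s$. The zero extensions of $P$ and $Q$ change by at most $M|h|^{1/2}$ in $L^2$ under a translation by any $h$. Inserting $\phi=\ee^{-\ii\omega x/\lambda}P$ and $\psi=\ee^{\ii\omega x/\mu}Q$ into the filter yields, for every $\Omega'>0$,
\[
\|\mathcal F_{\Omega'}\Phi-\chi(\omega/\Omega')\Phi\|\le M(\Omega')^{-1/2}\qquad\text{on }\Sigma\times\Theta .
\]
Set
\[
\mathcal E(\theta,g)=\sup_{s\in\Sigma}\big|E(1)\langle g,\Phi\rangle-B(s,\theta)\big| .
\]
The symmetry of the filter and Lemma \ref{lem:pred} give $\mathcal E(\theta,g_\theta)\le M\Omega^{-1/2}$. Fix $\Omega$ so that this bound is less than $\delta/8$.

\emph{C. One finite network.} Identify coefficients that agree almost everywhere, and give $\Theta$ the weak-$*$ topology. It is then compact and metrizable.

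Fix a smooth $g$. The function $E(1)\langle g,\Phi\rangle-B$ is jointly continuous in $(s,\theta)$, by Lemma \ref{lem:av}(b) with $\omega=0$. It tends to zero uniformly on $\Sigma\times\Theta$ as $|\im s|\to\infty$. Indeed, $B$ vanishes for large $|\im s|$, and an integration by parts gives $|\langle g,\Phi\rangle|\le M/|\im s|$. Hence $\mathcal E(\cdot,g)$ is continuous.

It follows that finitely many open sets $\{\theta:\mathcal E(\theta,g_{\theta^{(l)}})<\delta/8\}$ cover $\Theta$. Let $(\beta_l)$ be a continuous partition of unity subordinate to them. By convexity in $g$, the gain $\sum_l\beta_l(\theta)g_{\theta^{(l)}}$ has $\mathcal E<\delta/8$ and norm at most $M_2$.

The moments and $r$ are continuous and separate the points of $\Theta$. By the Stone--Weierstrass theorem, each $\beta_l$ is a uniform limit of polynomials in finitely many of them. ReLU networks are dense in the continuous functions on a compact Euclidean set \cite{LLPS}, so they approximate these polynomials and the functions $g_{\theta^{(l)}}$. Since $\mathcal E$ is Lipschitz in $g\in L^2$, uniformly in $\theta$, we obtain a moment DeepONet with
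\[
\mathcal E(\theta,\KK(\theta))\le\delta/4,\qquad\|\KK(\theta)\|\le M_2+1 .
\]
Because $E(1)\Delta=R(1)-E(1)\langle k,\Phi\rangle$, inequality \eqref{target} gives
\begin{equation}\label{Delta}
|E(1)\,\Delta(s;\theta,\KK(\theta))|\ge\delta/4\qquad\text{on }\Sigma\times\Theta .
\end{equation}

\emph{D. The semigroup bound.} Let $k=\KK(\theta)$, $A_\theta=A(\theta,k)$, $s\in\Sigma$ and $f\in L^2$. Let $v^0$ solve $sv+\Lambda v'=Cv+f$ with $v^0(0)=0$. Removing the phases as in Lemma \ref{lem:av} gives $\|v^0\|_\infty\le M\|f\|$. The unique solution of $(s-A_\theta)v=f$ is
\[
v=v^0-\frac{v_2^0(1)-\langle k,v^0\rangle}{\Delta(s;\theta,k)}\,\Phi .
\]
By \eqref{Delta}, the resolvents are uniformly bounded on $\Sigma$. By \eqref{apriori}, they are also uniformly bounded on $\re s\ge\sigma^+$.

The Gearhart--Pr\"uss theorem \cite{Pruss} states that a strongly continuous semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the open right half-plane. Apply it to the Hilbert direct sum $\bigoplus_\theta(A_\theta-\sigma)$, which generates such a semigroup by \eqref{apriori}. This gives \eqref{unif}.
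\end{proof}

\begin{remark}\label{rem}
For $\re s\ge\sigma>\sigma(1)$, the Riccati comparison in Lemma \ref{lem:high} applies with $\kappa=1$ to every $\theta\in\Theta$, without averaging. With Part D, this shows that $\sup_\Theta\Gamma(\theta,0)=\sigma(1)$, attained at $\theta^1$. The same argument with scaled bounds gives
\[
\sigma_*=\Gamma(\theta^{2/\pi},0).
\]
On a domain of length $L$, rescaling replaces the condition $L_*>1$ by $L<L_*$. Without control, the corresponding length is $L_0=\ell(1,0)$. From \eqref{crit},
\[
L_0<L_*\le\frac\pi2L_0,
\]
with equality if $\bar c_1=\bar c_4=0$. Exact backstepping has no such limit \cite{VKC}.
\end{remark}

\subsection{The adaptive closed loop}

\begin{theorem}[Sharp threshold for NO-based adaptive control]\label{th:adapt}
Consider the loop \eqref{plant}, \eqref{ident}, \eqref{upd}, \eqref{ctrl} under Assumption \ref{as}, with any positive design gains.

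(a) If $L_*>1$, there are a moment DeepONet and a constant $M$ such that, for all plants and initial estimates in $\Theta$, every solution satisfies
\begin{equation}\label{est}
\sup_{t\ge0}S(t)+\int_0^\infty\big(\|w\|^2+\|\hat w\|^2\big)dt\le MS(0)\,\ee^{MS(0)} .
\end{equation}
Moreover, $\|w(t)\|_\infty\to0$ and $\|\hat w(t)\|\to0$.

(b) If $L_*<1$, then for every NO there is a smooth plant in $\Theta$ with solutions for which $S(0)$ is arbitrarily small, the initial data are smooth, and $\|w(t)\|$ grows exponentially.

(c) If $L_*=1$, no NO gives \eqref{est} with a constant independent of the plant.
\end{theorem}
\begin{proof}
\emph{A. Instability.} Take a nonreal eigenvalue $s$ from Theorem \ref{th:mode}, with eigenfunction $\Phi$. For $a\in\mathbb C$, set
\[
\hat\theta\equiv\theta_N,\qquad w=\hat w=\re(a\,\ee^{st}\Phi).
\]
Then $e=0$, the updates vanish, and these functions solve the adaptive loop. The real and imaginary parts of $\Phi$ are linearly independent, because the operator is real and $s$ is not. So $\|w(t)\|$ is bounded below by a positive multiple of $|a|\ee^{t\re s}$.

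If $L_*<1$, we can arrange $\re s>0$, which proves (b). If $L_*=1$, we can arrange $\re s>-\epsilon$ for any $\epsilon>0$. Adding \eqref{est} for $a$ and $\ii a$, and letting $a\to0$, gives $M\ge1/(4\epsilon)$. This proves (c).

\emph{B. The perturbed identifier system.} Now let $L_*>1$. Take the network of Theorem \ref{th:rate} for some $\sigma\in(\sigma_*,0)$. Choose $t_*\ge1/\mu$ so that the right side of \eqref{unif} is at most $1/2$ at $t_*$. Put $S_0=S(0)$, $k(t)=\KK(\hat\theta(t))$ and
\[
t_j=jt_*,\qquad I_j=[t_j,t_{j+1}],\qquad X_j=\|\hat w(t_j)\|^2,\qquad G_j=\int_{I_j}G\,dt .
\]
Lemma \ref{lem:id} gives $\sum G_j\le MS_0$ and $\|e\|^2\le MS_0$. The plant solves \eqref{lin} with $b=-\langle k,e\rangle$. Hence
\begin{equation}\label{window}
\sup_{I_j}\big(\|w\|^2+\|\hat w\|^2+U^2\big)\le M(X_j+S_0).
\end{equation}
In particular $X_0,X_1\le MS_0$.

The identifier state solves \eqref{lin} with coefficients $\hat C,\hat r,k$, with $b=0$, and with
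\[
f=\hat Ce+\rho\|w\|^2e,\qquad d=\hat re_2(0,t)+\tilde rm(0,t)-e_1(0,t).
\]
The definition of $G$ gives $\|f\|^2+d^2\le MG\,(1+\|w\|^2+m^2(0,t))$. For $j\ge1$, let $Z_j=1+S_0+X_{j-1}+X_j$. By \eqref{point} and \eqref{window},
\begin{equation}\label{forcing}
\int_{I_j}(\|f\|^2+d^2)\,dt\le MG_jZ_j .
\end{equation}

\emph{C. Global stability.} On $I_j$, with $j\ge1$, let $v$ be the solution of the unforced system with the parameters frozen at $t_j$ and with $v(t_j)=\hat w(t_j)$. Then $\|v\|_{I_j}^2\le MX_j$ and $\|v(t_{j+1})\|^2\le X_j/4$.

The difference $\hat w-v$ starts at zero and solves the time-varying system \eqref{lin}. Its inputs are $f$, $d$ and the three additional terms
\[
(\hat C(t)-\hat C(t_j))v,\qquad(\hat r(t)-\hat r(t_j))v_2(0,t),\qquad\langle k(t)-k(t_j),v\rangle .
\]
In the norms of Lemma \ref{lem:lin}(a), each of these terms is at most
\[
M\|v\|_{I_j}\int_{I_j}|\partial_t\hat\theta|_1\,dt\le M\sqrt{X_jG_j}.
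\]
The first two bounds use $\sup_x\|v(x,\cdot)\|_{L^2(I_j)}$, and the third uses the Lipschitz property of the moment DeepONet. With \eqref{forcing}, we get $\|\hat w-v\|_{I_j}^2\le MG_jZ_j$. Consequently
\begin{equation}\label{rec}
X_{j+1}\le\tfrac12X_j+MG_jZ_j,\qquad\sup_{I_j}\|\hat w\|^2\le M(X_j+G_jZ_j).
\end{equation}
The maxima $Y_j=\max_{i\le j}X_i$ satisfy
\[
Y_{j+1}\le(1+MG_j)Y_j+MG_j(1+S_0).
\]
Thus $Y_j\le MS_0\ee^{MS_0}$ and $Z_j\le M\ee^{MS_0}$. Summing \eqref{rec}, and using \eqref{window} on $I_0$, gives
\[
\sum_{j\ge0}\sup_{I_j}\|\hat w\|^2\le MS_0\ee^{MS_0}.
\]
With Lemma \ref{lem:id}(a), this proves \eqref{est}. It also proves $\|\hat w\|\to0$ and $U\to0$.

\emph{D. Pointwise regulation.} Apply Lemma \ref{lem:lin}(a) to the plant on $[t',t]$ and average over $t'\in[t-1,t]$. This gives
\[
\|w(t)\|^2\le M\int_{t-1}^t(\|w\|^2+\|e\|^2)\,dt'\to0 .
\]
Then \eqref{point} gives $\|m(t)\|_\infty\to0$. Integrating the equation for $u$ along its characteristics from $x=0$ gives $\|u(t)\|_\infty\to0$.
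\end{proof}

When $L_*<1$, therefore, \cite[Theorem 4]{Lv} cannot hold for one network on all the plants allowed by the bounds. Part (b) does not contradict that theorem for trajectories whose estimates stay in the compact set on which the network is accurate.

The solutions in part (b) start from the exact estimate. The last theorem shows that the same growth occurs, on arbitrarily long finite horizons, from any fixed continuous estimate, such as $\hat\theta(0)=0$.

\begin{theorem}[Growth from an arbitrary initial estimate]\label{th:cold}
Let $L_*<1$, and choose $p$ in \eqref{grating} with $\sigma(\kappa)>0$. There is $a_0>0$ with the following property. Fix any NO, any positive design gains, any continuous initial estimate in $\Theta$ and any $\epsilon>0$. For each $N$, take a solution of the adaptive loop with plant $\theta_N$ and
\[
u(x,0)=0,\qquad m(x,0)=\epsilon\cos(\nu Nx),\qquad\hat w(x,0)=0 .
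\]
Then $\liminf_{N\to\infty}\|w(t)\|\ge a_0\,\epsilon\,\ee^{\sigma(\kappa)t}$ for every $t\ge0$.
\end{theorem}
\begin{proof}
Let $h=2\pi/N$. We work on a fixed bounded time interval. There the bounds of Lemma \ref{lem:id}(b) are uniform in $N$, and all limits below are uniform in $t$.

\emph{A. Shift in time.} Write $Dv(x,t)=v(x,t+Th)-v(x,t)$. Since $\nu N\mu Th=2\pi$, the initial state is invariant under free transport for the time $Th$. Hence $Dw(\cdot,0)$ and $D\hat w(\cdot,0)$ are $O(h)$ outside boundary layers of width $O(h)$, and they tend to zero in $L^2$.

The estimates and $\|w\|^2$ have bounded time derivatives. By \eqref{err}, $De$ solves a damped transport system with source $O(h+|Dw|)$ and inflow $O(h+|Dm(0,t)|)$. Lemma \ref{lem:lin}(a) gives
\[
\|De\|_{[0,t]}\le o(1)+M\|Dw\|_{[0,t]} .
\]
Next, $Dw$ solves the plant equation with input $DU$, and $|DU|\le o(1)+M\|D\hat w\|$ by \eqref{cont}. So
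\[
\|Dw\|_{[0,t]}^2\le o(1)+M\int_0^t\|Dw\|_{[0,t']}^2\,dt' .
\]
By Gronwall's inequality, $\|Dw\|\to0$ and $\|D\hat w\|\to0$.

\emph{B. Shift in space and time.} For $x\le1-h$, write $D'v(x,t)=v(x+h,t+h/\lambda)-v(x,t)$. Integration along characteristics gives $D'u=O(h)$ and $D'm=Dm+O(h)$, and likewise for $\hat u$ and $\hat m$. Thus $D'w$ and $D'\hat w$ tend to zero in $L^2$.

By \eqref{upd} and the second inequality in \eqref{proj},
\[
\partial_t|D'\hat c_i|\le M\big(h+|D'w|+|D'\hat w|\big).
\]
Also $D'\hat c_i(\cdot,0)\to0$ uniformly, because the initial estimate is continuous. Hence $D'\hat c\to0$ in $L^1$. For $k(x,t)=\KK(\hat\theta(t))(x)$, Lemma \ref{lem:NO} gives
\[
|D'k|\le\alpha(Mh)+\alpha(Mh+|D'\hat c|),
\]
which tends to zero in $L^1$. Substitution in \eqref{ctrl} yields
\begin{equation}\label{Ushift}
U(t+h/\lambda)-U(t)\to0 .
\end{equation}

\emph{C. The resonant amplitude.} Let $s=z_N+\ii N/T$ be the eigenvalue of the uncontrolled plant $\theta_N$ given by Theorem \ref{th:mode}. Thus $\psi(1)=0$ and $z_N\to\sigma(\kappa)$. Set
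\[
W_s(x)=\exp\Big(\Big[\frac{s-\bar c_1}\lambda-\frac{s-\bar c_4}\mu\Big]x\Big),\qquad
\zeta(t)=\int_0^1W_s\Big(\frac{\psi u}\lambda+\frac{\phi m}\mu\Big)dx .
\]
Equations \eqref{plant} and \eqref{ode} give
\[
\partial_x\big[W_s(\psi u-\phi m)\big]=-(\partial_t-s)\Big[W_s\Big(\frac{\psi u}\lambda+\frac{\phi m}\mu\Big)\Big].
\]
Integrating in $x$, we obtain $\dot\zeta=s\zeta+W_s(1)\phi(1)U$.

Let $Y=\int_0^t\ee^{-st'}U(t')\,dt'$. Shifting $t'$ by $h/\lambda$ and using \eqref{Ushift} gives $Y=\ee^{-sh/\lambda}Y+o(1)$. Since $\ee^{-sh/\lambda}\to\ee^{2\pi\ii\nu}\ne1$, we have $Y\to0$. Hence $\zeta(t)=\ee^{st}(\zeta(0)+o(1))$.

Finally, $W_s\phi=\ee^{-\ii\nu Nx}W_{z_N}P$, so Lemma \ref{lem:av} gives
\[
\zeta(0)\to\frac\epsilon{2\mu}\int_0^1W_{\sigma(\kappa)}(x)\,\phi(x;\sigma(\kappa),\theta^\kappa)\,dx .
\]
This limit is positive, because $\phi=H\psi>0$ on $[0,1)$ for the plant $\theta^\kappa$. Moreover, $|\zeta(t)|\le M\|w(t)\|$ for large $N$, with $M$ depending only on $\lambda,\mu,\kappa$ and the bounds. The theorem follows.
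\end{proof}

\section{Examples}\label{s5}

\subsection{The coupled $2\times2$ hyperbolic system}

The test plant in \cite[Section 5.1]{Lv} has $\max|c_3|=2$ and $r=4$. For any bounds that contain it,
\[
L_*\le\frac{\pi\mu}{2\bar c_3\bar r}\le\frac{\pi\mu}{16}.
\]
Theorem \ref{th:adapt}(b) thus applies for every $\lambda$ whenever $\mu<16/\pi$. If $\mu<4$, then $\ell(1/2,0)\le\mu/4<1$. In that case the couplings $\bar c_2\cos Nx$ and $\bar c_3\cos Nx$ in \eqref{grating} already defeat any given NO once $N$ is large.

\subsection{The ARZ traffic system}

The linearized ARZ model in congestion \cite{YK} has $\lambda=v^*$, $|r|=\mu/\lambda$, $c_1=c_2=c_4=0$ and $c_3(x)=-\tau^{-1}\ee^{-x/(\tau v^*)}$. For relaxation times $\tau\ge\tau_{\min}$, the smallest amplitude bound is $\bar c_3=1/\tau_{\min}$. With $\bar r=\mu/\lambda$ and the other bounds zero, Remark \ref{rem} gives
\[
L_0=v^*\tau_{\min},\qquad L_*=\frac\pi2\,v^*\tau_{\min}.
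\]
The densities and free-flow speed in \cite[Section 5.2]{Lv} give $v^*=10$ m/s, and the training range gives $\tau_{\min}=50$ s. Hence $L_0=500$ m and $L_*\approx785$ m. The $600$ m road used there lies between these lengths. Its projection set contains open-loop unstable plants, and one moment DeepONet stabilizes the adaptive loop on the whole set.

Beyond $L_*$, no NO does so. The offending coefficients lie in the projection set but not in the physical one-parameter family of exponentials. The limit therefore concerns a design that knows only an amplitude bound on $c_3$.

\section{Conclusion}\label{s6}

On a set of $2\times2$ hyperbolic plants specified by amplitude bounds, the best worst-case effect of an NO integral gain is that of reducing the cross-couplings by the factor $2/\pi$ and applying no control. Below the resulting critical length, a moment DeepONet removes the compactness hypothesis from NO-based adaptive control. Above it, no choice of width, depth or training within Definition \ref{def:NO} suffices. A design must then restrict the plants further, use another feedback structure, or use operations outside that definition, such as rescaling the spatial argument of the input. We have not determined the threshold for networks that read only point samples, which is at most $L_*$, or the network size needed near $L_*$.

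\appendix
\section{Proof of Lemma \ref{lem:lin}}\label{appA}

(a) First let $C=0$ and $k=0$. Solve for $v_2$ and then for $v_1$ along characteristics. With $f$ extended by zero, its contribution to $v_2$ is
\[
\frac1\mu\int_x^1f_2\Big(y,t-\frac{y-x}\mu\Big)dy .
\]
Minkowski's inequality, at fixed $x$ and at fixed $t$, gives the stated bound for this term. The contribution to $v_1$ is treated in the same way, and the remaining terms are translates of the data.

In general, treat $Cv$ and $\langle k,v\rangle$ as inputs. Their norms are at most $M|I|^{1/2}\sup_I\|v\|$. This gives a contraction on short intervals of uniform length, and concatenation proves (a).

(b) Take $t=0$ as the starting time, and let
\[
V(t')=\int_0^{1-\mu t'}\big(\mu u^2+(1+\lambda\bar r^2)m^2\big)(x,t')\,dx,\qquad0\le t'\le1/\mu .
\]
The flux at $x=0$ is nonpositive, and $m$ has no flux through the moving endpoint. Therefore
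\[
\dot V\le MV-\mu(\lambda+\mu)\,u^2(1-\mu t',t').
\]
Integration gives \eqref{cone}. Integrating the equation for $m$ along $x=1-\mu t'$, and using \eqref{cone}, gives \eqref{point}.

\section{Proof of Lemma \ref{lem:id} and Existence of Solutions}\label{appB}

(a) Let
\[
V=\int_0^1\big(\ee^{-\gamma x}e_1^2+\ee^{\gamma x}e_2^2\big)dx+\sum_{i=1}^4\frac{\|\tilde c_i\|^2}{\gamma_i}+\frac\lambda{\gamma_5}\tilde r^2,\qquad
n^2=\frac{\tilde r^2m^2(0,t)}{1+m^2(0,t)} .
\]
By \eqref{err}, $e_1^2(0,t)\le n^2=\tilde re_1(0,t)m(0,t)$. Differentiate $V$ along \eqref{err} and \eqref{upd}. The first inequality in \eqref{proj} removes the terms containing $\tilde C$ and leaves
\[
\dot V\le\lambda e_1^2(0,t)-2\lambda n^2-\mu e_2^2(0,t)-\ee^{-\gamma}\big(\gamma\min\{\lambda,\mu\}+2\rho\|w\|^2\big)\|e\|^2\le-G/M .
\]
Integration proves the first estimate. The second follows from $\|\partial_t\hat c_i\|_1\le M\|e\|\|w\|$ and $|\dot{\hat r}|\le\gamma_5|n|$.

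(b) By (a), $\|e\|$ is uniformly bounded. Lemma \ref{lem:lin}(a), applied to the plant with $b=-\langle k,e\rangle$, then bounds $\|w\|$, $\|\hat w\|$ and $U$ on $[0,t_1]$. Integration along characteristics and Gronwall's inequality bound $|w|$. In \eqref{err} the source is now bounded, the damping is nonnegative, and $|e_1(0,t)|\le\bar r$. So $|e|$ is bounded as well. These bounds hold along almost every characteristic, and hence for the traces at every $x$. The bounds on the update rates follow from \eqref{upd}.

\emph{Existence.} Suppose that the layers are locally Lipschitz and the initial states are bounded. Consider bounded Borel pairs $y=(w,\hat w)$ on $[0,1]\times[0,\epsilon]$, with the norm
\[
\sup_t\|y(t)\|_1+\sqrt\epsilon\,\sup|y| .
\]
Given $y$, solve the scalar reflected equations \eqref{upd} and form $U$ by \eqref{ctrl}. Then integrate the transport equations with their sources evaluated at $y$, first for $m,\hat m$ and then for $u,\hat u$.

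This map preserves a set $\{\sup_t\|y\|_1\le B_1,\ \sup|y|\le B_2\}$ if $B_1$ is large, $B_2$ is large relative to $B_1$, and $\epsilon$ is small. Take two inputs in this set with difference $\tilde y$. By \eqref{proj}, their estimates differ by at most $M\epsilon\sup|\tilde y|$. Their outputs therefore differ by at most $M(\sup_t\|\tilde y\|_1+\epsilon\sup|\tilde y|)$ pointwise. Since boundary data affect only layers of width $O(\epsilon)$, they differ by at most $M\epsilon\sup|\tilde y|$ in $L^1$. The map is thus a contraction with constant $O(\sqrt\epsilon)$. The bounds in (b) extend its fixed point to all $t\ge0$.

\end{document}
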